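# On the complexity of an inertial forward–backward algorithm with nonincreasing inertial parameters for convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much acceleration a two-step inertial forward–backward algorithm can achieve when its inertial parameters are nonincreasing in $[0,1]$ and may be tuned to the number $N$ of iterations. The smooth term has an $L$-Lipschitz gradient. The algorithm starts from rest and uses a constant step size $\sigma<1/L$ and a constant relaxation $\alpha\in[0,1]$; we put $h=(1+\alpha)\sigma$. If only a bound $R$ on the distance to the solution set is known, the best worst-case error has order $R^2/(hN)$, as it does without inertia. If the initial sublevel set has diameter at most $D$, the best worst-case error over all dimensions is $(\frac32+o(1))D^2\log N/(hN^2)$, and the constant parameter $1-3\log N/N$ attains it. On unconstrained convex quadratics, a decreasing schedule gives $O(1/N^2)$. The case $\alpha=0$ covers the usual one-step inertial method.

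**Keywords:** Convex minimization problems; Forward–backward algorithm; Inertial parameters; Worst-case complexity; Lower bounds

## 1 Introduction

We consider the problem
$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1}$$
where $H$ is a real Hilbert space, $f$ is convex and differentiable, and $g$ is proper, convex and lower semicontinuous. Write $J_\gamma=\operatorname{prox}_{\gamma g}(I-\gamma\nabla f)$. Bello Cruz and Nghia [2] choose the step size at a point $x$ as the first $\gamma\in\{\sigma,\theta\sigma,\theta^2\sigma,\dots\}$ with
$$\gamma\|\nabla f(J_\gamma x)-\nabla f(x)\|\le\delta\|J_\gamma x-x\|,$$
where $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. Sarnmeta, Inthakon, Chumpungam and Suantai [1] used this linesearch to select $\gamma_n$ and $\rho_n$ in the following method.

**Algorithm 1** Given $x_0,x_1\in\operatorname{dom}g$, $\alpha_n\in[0,1]$ and $\beta_n\ge0$, compute
$$\begin{cases}\hat x_n=x_n+\beta_n(x_n-x_{n-1}),\qquad y_n=P_{\operatorname{dom}g}\hat x_n,\\ z_n=J_{\gamma_n}y_n,\qquad w_n=J_{\rho_n}z_n,\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nw_n.\end{cases}$$

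They proved weak convergence when $\sum\beta_n<\infty$. Under further conditions they bounded the error by $O(1/t_{n+1}^2)$, where $t_n=1+\sum_{k\ge n}\prod_{i=n}^k\beta_i$. Summability forces $t_n\to1$, so this estimate does not by itself give a rate.

The way they verify their condition on $t_n$ is unusual. In [1, Remark 10] they take $\beta_n$ *nonincreasing*: it equals $0.9$ for a thousand iterations and $1/n^2$ afterwards. This schedule performs well in their classification experiments, whereas the accelerated methods of Nesterov [3] and Beck and Teboulle [4] let $\beta_n$ *increase* to $1$. This leads to our question.

*Can nonincreasing inertial parameters accelerate the algorithm, if they may be tuned to the number $N$ of iterations?*

We answer it for $\nabla f$ $L$-Lipschitz, constant step size $\sigma<1/L$, constant $\alpha_n=\alpha$, and $x_0=x_1$. Put $h=(1+\alpha)\sigma$. The table gives the best worst-case value of $F(x_{N+1})-\min F$ among schedules $1\ge\beta_1\ge\dots\ge\beta_N\ge0$.

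| Class of problems (any dimension) | Best worst-case error | Result |
|---|---|---|
| Distance from $x_1$ to the solutions at most $R$ | between $\dfrac{R^2}{8hN}$ and $\dfrac{R^2}{2hN}$ | Theorem 4 |
| Initial sublevel set of diameter at most $D$ | $\left(\dfrac32+o(1)\right)\dfrac{D^2\log N}{hN^2}$ | Theorem 5 |
| Unconstrained quadratics, distance at most $R$ | at most $\dfrac{2R^2}{h(N+1)^2}$ | Theorem 11 |

An increasing schedule gives $2R^2/(h(N+1)^2)$ on the whole first class. Thus the direction in which the parameters move costs a factor of order $N$ in general, and a factor of order $\log N$ under bounded sublevel sets.

The closest earlier results are the following.

- Attouch and Cabot [5] analyzed general inertial parameters through the sequence $t_n$. The upper bound in Theorem 4 is a finite-horizon form of their argument.
- For a fixed constant parameter, $O(1/n)$ bounds appear in [6]. Adding a small quadratic to $F$ and using a constant parameter gives the well-known bound $O(\log^2N/N^2)$, but this changes the objective; see [7].
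- Coefficients that decrease towards a known horizon occur in methods for making gradients small [8, 9].
- Ma and Zhang [10] prove a lower bound for the heavy-ball method, which is a different iteration.

We know of no earlier lower bound for the class of nonincreasing schedules, and of no asymptotically exact worst case for a constant parameter tuned to $N$.

Some of our tools are borrowed. The factor $2/3$ in the decay of the energy is the one found for subcritical Nesterov parameters in [11, 12]. The weights in Lemma 6(iii) are modelled on those of Drori and Teboulle [13]. One-dimensional piecewise linear examples are standard [14], and so are hard instances built on a chain of coordinates [15]. The main new ingredient is Lemma 7. It constructs a pulse that travels along such a chain, loses energy at the slowest possible rate, and keeps a second part of the objective hidden from the algorithm.

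Section 2 fixes the setting and collects basic inequalities. Section 3 contains the main results. Section 4 treats least squares and the LASSO, and Section 5 concludes.

## 2 Preliminaries

Fix $\sigma>0$ and $L\ge0$ with $\sigma L<1$, and fix $\alpha\in[0,1]$. We assume the following throughout.

**A1.** $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous with closed domain, and the solution set $S_*$ of (1) is nonempty.

**A2.** In Algorithm 1, $x_0=x_1$, $\gamma_n=\rho_n=\sigma$ and $\alpha_n=\alpha$.

If $\sigma L\le\delta$, the linesearch always accepts $\sigma$, so these are exactly the steps of [1]. Our lower bounds use $f=0$ and therefore apply to the linesearch version for all $\theta$ and $\delta$. All proofs remain valid if the projection is omitted, that is, if $y_n=\hat x_n$.

Let $F_*=\min F$. We use two classes of problems with starting points, on arbitrary Hilbert spaces:
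$$\mathcal P_R:\ d(x_1,S_*)\le R,\qquad\qquad \mathcal B_D:\ \operatorname{diam}\{x:F(x)\le F(x_1)\}\le D.$$
For a class $\mathcal C$ and a schedule $\beta$, let $W_N(\beta;\mathcal C)$ be the supremum of $F(x_{N+1})-F_*$ over $\mathcal C$. Put
$$\mathcal M_N=\{\beta:1\ge\beta_1\ge\dots\ge\beta_N\ge0\}.$$
A member of $\mathcal M_N$, continued by zeros, is summable and nonincreasing, as in [1, Remark 10].

Let $x^*$ be the point of $S_*$ nearest to $x_1$. Write $\kappa=(1-\sigma L)/3$, $v_n=x_n-x_{n-1}$, and
$$e_n=2h(F(x_n)-F_*),\qquad k_n=\|v_n\|^2,\qquad E_n=e_n+k_n,$$
$$r_n=\|x_n-x^*\|,\qquad\Delta_n=r_n^2-r_{n-1}^2,\qquad d_n=\|x_{n+1}-\hat x_n\|.$$

**Lemma 1** *For all $u\in\operatorname{dom}g$ and $n\ge1$,*
$$\|\hat x_n-u\|^2-\|x_{n+1}-u\|^2\ge2h\big(F(x_{n+1})-F(u)\big)+\kappa d_n^2.\tag{2}$$

*Proof* The descent lemma and the strong convexity of the proximal subproblem give the standard inequality
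$$\|y-u\|^2-\|J_\sigma y-u\|^2\ge2\sigma\big(F(J_\sigma y)-F(u)\big)+3\kappa\|y-J_\sigma y\|^2.$$
Taking $y=u=z_n$ shows that $F(w_n)\le F(z_n)$. By convexity,
$$(1+\alpha)F(x_{n+1})\le(1-\alpha^2)F(z_n)+(\alpha+\alpha^2)F(w_n)\le F(z_n)+\alpha F(w_n).$$
Add the standard inequality at $y_n$ to $\alpha$ times the one at $z_n$, and use
$$\|x_{n+1}-u\|^2\le(1-\alpha)\|z_n-u\|^2+\alpha\|w_n-u\|^2,$$
$$\|\hat x_n-u\|^2\ge\|y_n-u\|^2+\|\hat x_n-y_n\|^2.$$
This gives (2) with last term $3\kappa(\|\hat x_n-y_n\|^2+\|y_n-z_n\|^2+\alpha\|z_n-w_n\|^2)$, which is at least $\kappa d_n^2$. □

**Lemma 2** *For $n\ge1$,*
$$E_{n+1}+(1-\beta_n^2)k_n+\kappa d_n^2\le E_n,\tag{3}$$
$$e_{n+1}\le\|\hat x_n-x^*\|^2-r_{n+1}^2=\beta_n\Delta_n-\Delta_{n+1}+\beta_n(1+\beta_n)k_n.\tag{4}$$
*If numbers $t_n\ge1$ satisfy $\beta_nt_{n+1}=t_n-1$, and $p_n=x_n+(t_n-1)v_n$, then*
$$t_{n+1}^2e_{n+1}+\|p_{n+1}-x^*\|^2\le(t_{n+1}^2-t_{n+1})e_n+\|p_n-x^*\|^2.\tag{5}$$

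*Proof* In (2) take $u=x_n$, $u=x^*$ and $u=x_n+(x^*-x_n)/t_{n+1}$, respectively. In the last case use the convexity of $F$ and multiply by $t_{n+1}^2$. □

In particular, $e_2+r_2^2\le r_1^2$. For Nesterov's increasing schedule $\beta_n=(n-2)/(n+1)$, $n\ge2$, we can take $t_n=n/2$ in (5). This gives the classical bound
$$F(x_{N+1})-F_*\le\frac{2r_1^2}{h(N+1)^2}.\tag{6}$$

For a horizon $N$ define
$$\tau_{N+1}=1,\qquad\tau_n=1+\beta_n\tau_{n+1}\quad(1\le n\le N),\qquad Q_T=\sum_{n=T+1}^N\tau_{n+1},\qquad Q=Q_0.$$
If $\beta\in\mathcal M_N$, backward induction shows that $\tau_n$ is nonincreasing and that $\tau_n\le1/(1-\beta_n)$ for $n\le N$.

**Lemma 3** *If real numbers satisfy $\xi_{n+1}\ge\xi_n+\beta_n(\xi_n-\xi_{n-1})-\varepsilon$ for $T<n\le N$, then*
$$\xi_{N+1}\ge\xi_{T+1}+(\tau_{T+1}-1)(\xi_{T+1}-\xi_T)-\varepsilon Q_T.$$

*Proof* The numbers $\pi_n=\xi_n+(\tau_n-1)(\xi_n-\xi_{n-1})$ satisfy $\pi_{n+1}\ge\pi_n-\varepsilon\tau_{n+1}$ and $\pi_{N+1}=\xi_{N+1}$. □

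## 3 Main results

### 3.1 Problems with a bound on the initial distance

The first theorem determines the worst case of every nonincreasing schedule up to an absolute factor.

**Theorem 4** *Let $N\ge2$ and $\beta\in\mathcal M_N$. Then*
$$\frac{\tau_2^2}{16Q}\,\frac{R^2}{h}\le\frac{\max\{1,(\tau_2-1)^2\}}{4Q}\,\frac{R^2}{h}\le W_N(\beta;\mathcal P_R)\le\frac{4\tau_2^2}{Q}\,\frac{R^2}{h}.\tag{7}$$
*Moreover,*
$$\frac{R^2}{8hN}\le\inf_{\beta\in\mathcal M_N}W_N(\beta;\mathcal P_R)\le\frac{R^2}{2hN}.\tag{8}$$
*The lower bounds already hold for $H=\mathbb R$.*

*Proof* Take $f=0$ and $g(x)=\max\{-Rx/\sigma,\ \varepsilon x/h\}$ with $\varepsilon>0$. All subgradients of $g$ are at most $\varepsilon/h$, so $x_{n+1}\ge\hat x_n-\varepsilon$.

If $x_1=R$, Lemma 3 gives $x_{N+1}\ge R-\varepsilon Q$. The choice $\varepsilon=R/(2Q)$ yields an error of at least $R^2/(4hQ)$.

If $x_1=-R$, then $z_1=w_1=x_2=0$. The algorithm reaches the solution at once, but with velocity $R$. Lemma 3 with $T=1$ gives $x_{N+1}\ge(\tau_2-1)R-\varepsilon Q$. When $\tau_2>1$, the choice $\varepsilon=(\tau_2-1)R/(2Q)$ yields an error of at least $(\tau_2-1)^2R^2/(4hQ)$. This proves the lower bounds in (7).

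For the upper bound, use (5) with $t_n=\tau_n$. Since $\tau_{n+1}^2-\tau_{n+1}\le\tau_n^2-\tau_n$, summation gives
$$\sum_{n=2}^{N+1}\tau_ne_n\le\tau_2^2e_2+\|p_2-x^*\|^2.$$
By (3),
$$\tau_{n+1}^2E_{n+1}\le\tau_n^2e_n+(\tau_n-1)^2k_n\le\tau_n^2E_n-\tau_nk_n,$$
and hence $\sum_{n=2}^{N+1}\tau_nk_n\le\tau_2^2E_2$. Now $E_n$ is nonincreasing, $k_2\le(r_2+R)^2$ and $\|p_2-x^*\|\le\tau_2(r_2+R)$. Therefore
$$QE_{N+1}\le\sum_{n=2}^{N+1}\tau_nE_n\le\tau_2^2(2e_2+4r_2^2+4R^2)\le8\tau_2^2R^2,$$
which completes (7).

Finally, $Q\le N\tau_2$, and $\max\{1,(\tau-1)^2\}\ge\tau/2$ for $\tau\ge1$. This gives the lower bound in (8). For $\beta=0$, the sequence $e_n$ is nonincreasing by (3), and summing (4) gives $Ne_{N+1}\le R^2$. □

### 3.2 Problems with a bounded sublevel set

The second example above lets the iterates travel far from the solution. This cannot happen in $\mathcal B_D$, and the answer changes.

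**Theorem 5** *The following hold as $N\to\infty$.*

(i) *The best nonincreasing schedules satisfy*
$$\inf_{\beta\in\mathcal M_N}W_N(\beta;\mathcal B_D)=\Big(\frac32+o(1)\Big)\frac{D^2\log N}{hN^2}.$$

(ii) *Fix $c>0$ and let $\beta_n=1-c\log N/N$ for all $n$. Then*
$$W_N(\beta;\mathcal B_D)=\begin{cases}N^{-1-2c/3+o(1)},&0<c\le\frac32,\\[2mm]\Big(\dfrac{c^2}{4c-6}+o(1)\Big)\dfrac{D^2\log N}{hN^2},&c>\frac32.\end{cases}$$

*In particular, $c=3$ is asymptotically optimal among all nonincreasing schedules. The lower bounds hold for problems with $\operatorname{diam}\operatorname{dom}g\le D$ in dimension at most $\lceil\sqrt N\rceil+2$.*

We first prove the upper bounds, using three estimates for successive phases of the run.

**Lemma 6** *Consider a problem in $\mathcal B_D$, and let $\beta_n=1-a$ for all $n$, with $0<a\le\frac13$.*

(i) *$E_n\le C_\kappa D^2/n$ for $n\ge2$, where $C_\kappa$ depends only on $\kappa$.*

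(ii) *For each $\mu\in(0,\frac23)$ there are $a_\mu,C_\mu>0$ such that, if $a\le a_\mu$,*
$$E_{s+n}\le C_\mu\big(e^{-\mu an}E_s+a^2D^2\big)\qquad(s\ge1,\ n\ge0).$$

(iii) *For $s\ge1$ and $M\ge2$,*
$$E_{s+M}\le\frac{aD^2}{2M-1}+\frac{6E_s}{aM}+\frac{8D\sqrt{E_s}}{M}+aE_s.$$

*Proof* By (3), $E_n$ is nonincreasing, so $F(x_n)\le F(x_1)$. Hence $r_n\le D$, $k_n\le D^2$, and
$$|\Delta_n|\le\min\{D^2,\,2D\sqrt{E_s}\}\quad(n\ge s),\qquad\sum_{n\ge s}k_n\le\frac{E_s}{a},\qquad\sum_{n\ge s}d_n^2\le\frac{E_s}{\kappa}.$$
Below, $\sum$ runs over $s\le n\le s+M-1$. Monotonicity of $E_n$ gives
$$(M-1)E_{s+M}\le\sum(e_{n+1}+k_n).\tag{9}$$

(i) The middle expression in (4) is at most $3Dd_n$, and $\beta_n(1+\beta_n)\ge1$. Thus
$$e_{n+1}\le3Dd_n,\qquad k_n\le3Dd_n+\Delta_{n+1}-\Delta_n+a\Delta_n.$$
By (9) and the Cauchy–Schwarz inequality,
$$(M-1)E_{s+M}\le6D\sqrt{ME_s/\kappa}+3D^2.$$
For $M=s\ge2$ this gives $2sE_{2s}\le24D\sqrt{sE_s/\kappa}+12D^2$. Since $E_2\le2D^2$, induction bounds $sE_s/D^2$ along the powers of $2$. Monotonicity gives (i).

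(ii) From (4),
$$e_{n+1}\le2k_n+\Delta_n-\Delta_{n+1}-a\Delta_n.\tag{10}$$
Hence (9) gives
$$(M-1)E_{s+M}\le3\sum k_n+4D\sqrt{E_s}+aD^2.$$
Also $a(2-a)\sum k_n\le E_s-E_{s+M}$ by (3). Eliminating $\sum k_n$, we obtain
$$\sqrt{E_{s+M}}\le q\Big(\sqrt{E_s}+\frac43aD\Big),\qquad q^{-2}=1+\frac{a(2-a)(M-1)}{3}.$$
Choose $\eta>0$ with $\log(1+\frac23\eta)>\mu\eta$, and put $M=\lceil\eta/a\rceil$. For small $a$ we have $\eta\le aM\le2\eta$ and $q^2\le e^{-\mu aM}$. Iterating $\lfloor n/M\rfloor$ times proves (ii).

(iii) Write $n=s+j$ and $l=2M-j$. Define
$$A_j=\frac jl,\qquad A_j'=A_{j+1}-A_j=\frac{2M}{l(l-1)},\qquad B_j=\frac{2M-2j}{l(l-1)}.$$
Then $A_0=0$ and $A_M=1$, and $A'_j$ is increasing and at most $2/M$ for $j<M$. By (3) and (10),
$$\begin{aligned}E_{s+M}&=\sum\big[A_j'E_{n+1}+A_j(E_{n+1}-E_n)\big]\\&\le\sum A_j'(2k_n+k_{n+1})+\sum A_j'(\Delta_n-\Delta_{n+1})+a^2\sum A_jk_n\\&\quad+a\sum\big[-A_j'\Delta_n-2A_jk_n\big].\end{aligned}$$
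The first three terms are at most $6E_s/(aM)$, $8D\sqrt{E_s}/M$ and $aE_s$; the second bound follows by summation by parts. For the last term, $l\ge3$ and
$$k_n\ge(r_{n-1}-r_n)^2\ge\frac{r_{n-1}^2}{l-1}-\frac{r_n^2}{l-2}.$$
Direct computation gives $A_j'-2A_j/(l-1)=B_j$ and $A_j'-2A_j/(l-2)=B_{j+1}$. Hence
$$-A_j'\Delta_n-2A_jk_n\le B_jr_{n-1}^2-B_{j+1}r_n^2.$$
The sum telescopes, with $B_0=1/(2M-1)$ and $B_M=0$. □

*Proof of the upper bounds in Theorem 5* Let $a=c\log N/N$, and fix $\mu\in(0,\frac23)$ and a small $\eta>0$. All estimates are uniform over $\mathcal B_D$. For $s_0=\lceil\eta N\rceil$, Lemma 6(i) gives $E_{s_0}=O(D^2/N)$.

If $c\le\frac32$, Lemma 6(ii) gives $E_{N+1}=O(D^2N^{-1-\mu c(1-\eta)})$. Let $\mu\uparrow\frac23$ and $\eta\downarrow0$.

If $c>\frac32$, choose $\mu$ and $\eta$ with $b:=1-2\eta-1/(\mu c)>0$. At $s_1=s_0+\lceil N/(\mu c)\rceil$, Lemma 6(ii) gives $E_{s_1}=O(a^2D^2)$. At $s_2=s_1+\lceil\eta N\rceil$, Lemma 6(iii) gives
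$$E_{s_2}=O(aD^2/N+a^3D^2)=o(a^2D^2).$$
Apply Lemma 6(iii) again, with $s=s_2$ and $M=N+1-s_2\sim bN$. Since $a^2M\to0$, its last three terms are $o(aD^2/M)$. Therefore
$$F(x_{N+1})-F_*\le\frac{E_{N+1}}{2h}\le(1+o(1))\frac{c}{4b}\,\frac{D^2\log N}{hN^2}.$$
As $\mu\uparrow\frac23$ and $\eta\downarrow0$, the factor $c/(4b)$ tends to $c^2/(4c-6)$. Taking $c=3$ gives the upper bound in (i). □

### 3.3 The matching lower bound

We next construct a trajectory whose objective value stays large at *every* iteration and decays only at the rate of Lemma 6(ii).

**Lemma 7** *Let $\Lambda\ge1$. There are $\omega_0\in(0,1)$ and $C\ge1$, depending only on $\Lambda$, with the following property. Suppose that $m\in\mathbb N$, $a>0$,*
$$\omega:=am+\frac1{am^2}\le\omega_0,\qquad\text{and}\qquad1-a\le\beta_n\le1\quad\text{for all }n.$$
*Then there are a convex, positively homogeneous function $\Phi:\mathbb R^{m+1}\to[0,\infty)$ and vectors $X_n,u_n$ such that $X_0=X_1$, $\|X_1\|\le C$, and the following hold for $1\le n\le m^2$:*

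(i) $X_{n+1}=X_n+\beta_n(X_n-X_{n-1})-u_n$;

(ii) *for $|\vartheta|\le\Lambda$, the point $Y=X_{n+1}+\vartheta u_n$ satisfies*
$$\|Y\|\le C,\qquad u_n\in\partial\Phi(Y),\qquad\Phi(Y)\ge C^{-1}m^{-2}e^{-(2/3+C\omega)an}.$$

*Proof* Implied constants depend only on $\Lambda$, and $\omega_0$ is taken sufficiently small. Note that $1/m\le\omega\,am\le\omega$. Divide the iterations into blocks $I_j=\{jm+1,\dots,(j+1)m\}$, $j\ge0$. For $n\in I_j$ write $s=n/m-j\in(0,1]$.

*Step 1: scalar pulses.* Consider the recursion
$$\xi_{n+1}=\xi_n+\beta_n\nu_n-m^{-2}\phi_j\quad(n\in I_j),\qquad\nu_n=\xi_n-\xi_{n-1},\qquad\nu_1=0.\tag{11}$$
Let $\Xi$ be the $C^1$ solution of $\Xi''=-\phi_j$ on $(j,j+1)$ with $\Xi(0)=\xi_1$ and $\Xi'(0)=0$. A product of at most $3m$ parameters $\beta_n$ lies in $[1-3am,1]$. Hence, on the three blocks starting with the first nonzero $\phi_j$,
$$m\nu_{n+1}=\Xi'(n/m)+O(\omega\max|\phi_j|),\qquad\xi_{n+1}=\Xi(n/m)+O(\omega\max|\phi_j|).\tag{12}$$

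For $i\ge0$ we define a solution $\xi^i$ as follows. Take $\xi^i_1=0$, $\phi^i_i=-1$, and $\phi^i_j=0$ for $j\notin\{i,i+1,i+2\}$. Choose $\phi^i_{i+1}$ and $\phi^i_{i+2}$ so that position and velocity both vanish at index $(i+3)m+1$. By (12), these conditions are an $O(\omega)$ perturbation of the nonsingular system
$$\phi_{i+1}+\phi_{i+2}=1,\qquad3\phi_{i+1}+\phi_{i+2}=5.$$
So they can be met, and $(\phi^i_i,\phi^i_{i+1},\phi^i_{i+2})=(-1,2,-1)+O(\omega)$. On the three blocks, $\xi^i_{n+1}$ equals, up to $O(\omega)$, the pieces of the quadratic B-spline
$$b_1(s)=\tfrac12s^2,\qquad b_2(s)=\tfrac12+s-s^2,\qquad b_3(s)=\tfrac12(1-s)^2.$$
Likewise $m\nu^i_{n+1}$ equals their derivatives up to $O(\omega)$. Outside these blocks the pulse is exactly zero.

One more solution $\xi^{-1}$ starts the motion. Take $\phi^{-1}_0=1$ and $\phi^{-1}_j=0$ for $j\ge2$. Choose $\phi_1^{-1}=-1+O(\omega)$ so that $\nu^{-1}_{2m+1}=0$, and then choose $\xi^{-1}_1=1+O(\omega)$ so that $\xi^{-1}_{2m+1}=0$. Its profiles on $I_0$ and $I_1$ are $1-s^2/2$ and $b_3(s)$, with the same errors.

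*Step 2: the loss across one pulse.* Put $\bar\xi^i_j=\xi^i_{jm+1}+\frac12\nu^i_{jm+1}$, and define
$$P_i=(\phi^i_{i+1}-\phi^i_i)\bar\xi^i_{i+1}\quad(i\ge0),\qquad P_i'=(\phi^i_{i+1}-\phi^i_{i+2})\bar\xi^i_{i+2}\quad(i\ge-1).$$
Then $P_i$ and $P_i'$ equal $\frac32+O(\omega)$ for $i\ge0$, and $P'_{-1}=1+O(\omega)$.

Fix $i\ge0$ and drop the superscript. Multiply $-\phi_j=m^2(\nu_{n+1}-\beta_n\nu_n)$ by $\nu_{n+1}$ and sum over the three blocks. The left side sums to $P_i-P_i'+O(1/m)$. On the right we use $\nu_n=O(1/m)$ and $\nu_{n+1}-\nu_n=O(m^{-2})$. Since the velocity vanishes at both ends,
$$\sum(\nu_{n+1}-\nu_n)\nu_{n+1}=\tfrac12\sum(\nu_{n+1}-\nu_n)^2=O(m^{-3}).$$
It follows that
$$P_i-P_i'=m^2\sum(1-\beta_n)\nu_{n+1}^2+O(1/m).$$
Moreover,
$$m\sum\nu_{n+1}^2=\int_0^1\big((b_1')^2+(b_2')^2+(b_3')^2\big)\,ds+O(\omega)=1+O(\omega).$$
Using $1/m\le\omega\,am$, we conclude that
$$-\big(\tfrac23+O(\omega)\big)am\le\log(P_i'/P_i)\le O(1/m).\tag{13}$$

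*Step 3: the trajectory and the function.* Define $\lambda_i>0$ for $i\ge-1$ by
$$\lambda_0=1,\qquad\lambda_i^2P_i=\lambda_{i-1}^2P_{i-1}'\quad(i\ge0).\tag{14}$$
Then $\lambda_{-1}^2=\frac32+O(\omega)$, and $\lambda_i/\lambda_{i-1}=1+O(\omega)$ for $i\ge1$. For $0\le j<m$ we have $\lambda_j^2P_j=P_0\prod_{i=0}^{j-1}(P_i'/P_i)$, so (13) gives
$$\tfrac12e^{-(2/3+O(\omega))amj}\le\lambda_j^2\le O(1).\tag{15}$$
Index the coordinates of $\mathbb R^{m+1}$ by $-1\le i<m$, and set
$$X_n=(\lambda_i\xi^i_n)_i,\qquad U_j=m^{-2}(\lambda_i\phi^i_j)_i,\qquad u_n=U_j\quad(n\in I_j),$$
$$\Phi(x)=\max\Big\{0,\ \max_{0\le j<m}\langle U_j,x\rangle\Big\}.$$
Property (i) follows from (11). For $n\in I_j$, the vectors $X_{n+1}$ and $u_n$ are supported on the coordinates $j-2,j-1,j$. Thus (15) gives the norm bounds.

Put $\ell_j=m^2\langle U_j,\cdot\rangle$ and $V_n=X_n-X_{n-1}$. The choice (14) says exactly that consecutive pieces agree half a step after the end of a block:
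$$(\ell_j-\ell_{j-1})\big(X_{jm+1}+\tfrac12V_{jm+1}\big)=\lambda_{j-1}^2P_{j-1}-\lambda_{j-2}^2P_{j-2}'=0\qquad(1\le j<m).\tag{16}$$

*Step 4: the piece $\ell_j$ is active on $I_j$.* Let $n\in I_j$. Substituting the profiles from Step 1 gives the following values at $X_{n+1}$, after division by $\lambda_j^2$ and up to $O(\omega)$.

| Block | $\ell_j$ | $\Gamma_+(s)$, for $\ell_j-\ell_{j+1}$ | $\Gamma_-(s)$, for $\ell_j-\ell_{j-1}$ |
|---|---|---|---|
| $j=0$ | $\frac32-\frac54s^2$ | $3(1-s^2)$ | not needed |
| $j=1$ | $\frac12+3s(1-s)-\frac14(1-s)^2$ | $\frac34(1-s)(1+7s)$ | $s(6-5s)$ |
| $j\ge2$ | $\frac12+3s(1-s)$ | $(1-s)(1+5s)$ | $s(6-5s)$ |

The entries for $\ell_j$ are at least $\frac14$. In the same normalization, $\ell_{j+2}$ and $\ell_{j-2}$ equal $-b_1(s)$ and $-b_3(s)$ up to $O(\omega)$. The pieces $\ell_k$ with $|k-j|\ge3$ vanish at $X_{n+1}$ and at $u_n$. So only the two neighbouring pieces, when they exist, need further attention.

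The velocity estimates of Step 1 give
$$(\ell_j-\ell_{j\pm1})(V_{n+1})=\frac{\lambda_j^2}{m}\big(\Gamma_\pm'(s)+O(\omega)\big).$$
This also holds for $n=jm$ with $s=0$. In all cases $\Gamma_+(1)=\Gamma_-(0)=0$, $\Gamma_+'(1)=-6$ and $\Gamma_-'(0)=6$. Starting from (16) at the appropriate end of the block and summing these increments, we get
$$\lambda_j^{-2}(\ell_j-\ell_{j+1})(X_{n+1})=\Gamma_+(s)+\frac3m+O\Big(\omega\Big(1-s+\frac1m\Big)\Big),$$
$$\lambda_j^{-2}(\ell_j-\ell_{j-1})(X_{n+1})=s(6-5s)-\frac3m+O(\omega s).$$
For small $\omega$ both quantities are at least $2/m$. For the first, use $\Gamma_+(s)\ge\frac34(1-s)$. For the second, the concave function $s(\frac{23}4-5s)$ is at least $5/m$ at both ends of $[1/m,1]$ once $m\ge7$.

Replacing $X_{n+1}$ by $Y=X_{n+1}+\vartheta u_n$ changes each $\ell_k$ by $O(\lambda_j^2/m^2)$. Hence $\ell_j$ is the largest piece at $Y$, and $\ell_j(Y)\ge\lambda_j^2/5$. Therefore $u_n\in\partial\Phi(Y)$ and $\Phi(Y)\ge\lambda_j^2/(5m^2)$. Since $mj<n$, (15) finishes the proof. □

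We now hide a linear function of one extra variable beneath $\Phi$.

**Proposition 8** *Let $\beta_n\ge0$ for all $n$.*

(i) $W_N(\beta;\mathcal B_D)\ge D^2/(4hQ)$.

(ii) *Let $m,a,\omega,C$ be as in Lemma 7 with $\Lambda=1$. Suppose that $1\le T\le\min\{N,m^2\}$ and $1-a\le\beta_n\le1$ for $n\le T$. Let $\eta\in(0,1)$ and $D'=(1-\eta)D$. Then*
$$W_N(\beta;\mathcal B_D)\ge\frac\varepsilon h(D'-\varepsilon Q_T)\qquad\text{whenever}\quad0<\varepsilon\le\bar\varepsilon:=\frac{\eta^2D}{4C^3m^2}e^{-(2/3+C\omega)aT}.$$

*Proof* (ii) Apply Lemma 7 to $\beta_1,\dots,\beta_T$ continued by ones. Put $\varrho=\eta D/(2C)$ and
$$K=\{x\in\mathbb R^{m+1}:\|x\|\le C\varrho\}\times[0,D'],\qquad\Psi(x,\zeta)=\frac1h\max\{\varrho\Phi(x),\ \varepsilon\zeta\}.$$
Let $f=0$, and let $g$ equal $\Psi$ on $K$ and $+\infty$ elsewhere. Then $\operatorname{diam}K\le D$ and $F_*=0$. Start at $(\varrho X_1,D')$.

Let $n\le T$ and $|\vartheta|\le1$. The point $(\varrho(X_{n+1}+\vartheta u_n),D')$ belongs to $K$. Since $\varepsilon\le\bar\varepsilon$, the first term attains the maximum in $\Psi$ there. Thus $G_n=(\varrho u_n/h,0)$ is a subgradient of $g$ at that point. Use this for $\vartheta=1$, $1-\sigma/h$ and $1-2\sigma/h$. By induction on $n\le T$,
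$$y_n=\hat x_n,\qquad z_n=y_n-\sigma G_n,\qquad w_n=z_n-\sigma G_n,\qquad x_{n+1}=(\varrho X_{n+1},D').$$
So the last coordinate $\zeta_n$ of $x_n$ satisfies $\zeta_T=\zeta_{T+1}=D'$.

The last component of every subgradient of $\Psi$ lies in $[0,\varepsilon/h]$, and $K$ is a product. Hence $\operatorname{prox}_{\sigma g}$ maps a last coordinate $\zeta\le D'$ into $[\zeta-\sigma\varepsilon/h,\max\{\zeta,0\}]$, while $P_K$ maps it to $\max\{\zeta,0\}$. Induction now gives
$$\zeta_n+\beta_n(\zeta_n-\zeta_{n-1})-\varepsilon\le\zeta_{n+1}\le\zeta_n\qquad(n>T).$$
By Lemma 3, $\zeta_{N+1}\ge D'-\varepsilon Q_T$. Finally, $F(x_{N+1})\ge\varepsilon\zeta_{N+1}/h$.

(i) Take $f=0$, $g(\zeta)=\varepsilon\zeta/h$ on $[0,D]$, and $x_1=D$. Apply the last paragraph with $T=0$ and $\varepsilon=D/(2Q)$. □

*Proof of the lower bounds in Theorem 5* Fix $\eta\in(0,1)$ and $\mu\in(0,\frac32)$, and put $m=\lceil\sqrt N\rceil$.

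(i) Let $\beta\in\mathcal M_N$. The sequence $n(1-\beta_n)$ is nondecreasing. Let $T\in\{0,\dots,N\}$ be the number of its terms that do not exceed $\mu\log N$. If $T<N$, then
$$\tau_n\le\frac1{1-\beta_{T+1}}\le\frac{T+1}{\mu\log N}\qquad(n>T).$$
Consequently, in all cases,
$$Q_T\le\frac{(N-T)(T+1)}{\mu\log N}\le\bar Q:=\frac{(N+1)^2}{4\mu\log N}.$$

Suppose first that $T<N/\log N$. Since $\tau_n\le1+\tau_{n+1}$,
$$Q\le T^2+\frac{N(T+1)}{\mu\log N}=O\Big(\frac{N^2}{\log^2N}\Big).$$
So $Q\le\bar Q$ for large $N$, and Proposition 8(i) gives $W_N\ge D^2/(4h\bar Q)$.

Suppose next that $T\ge N/\log N$, and put $a=\mu\log N/T$. Then $\beta_n\ge1-a$ for $n\le T$, and $\omega=O(1/\log N)$. Hence $\bar\varepsilon=N^{-1-2\mu/3+o(1)}$. As $\mu<\frac32$, the number $\varepsilon=D'/(2\bar Q)=O(\log N/N^2)$ is admissible for large $N$. Proposition 8(ii) gives $W_N\ge D'^2/(4h\bar Q)$.

These estimates are uniform in $\beta$. Thus, for large $N$,
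$$\inf_{\beta\in\mathcal M_N}W_N(\beta;\mathcal B_D)\ge\mu(1-\eta)^2\frac{D^2\log N}{h(N+1)^2}.$$
Let $\mu\uparrow\frac32$ and $\eta\downarrow0$.

(ii) Put $a=c\log N/N$, so that $\omega\to0$. If $c\le\frac32$, use Proposition 8(ii) with $T=N$ and $\varepsilon=\bar\varepsilon=N^{-1-2c/3+o(1)}$.

If $c>\frac32$, take $T=\lfloor\mu N/c\rfloor$. Then $Q_T\le(N-T)/a$, and $\varepsilon=aD'/(2(N-T))$ is admissible for large $N$, as above. Therefore
$$W_N(\beta;\mathcal B_D)\ge\frac{aD'^2}{4h(N-T)}=(1+o(1))\frac{c(1-\eta)^2}{4(1-\mu/c)}\,\frac{D^2\log N}{hN^2}.$$
Again let $\mu\uparrow\frac32$ and $\eta\downarrow0$. □

Tuning to the horizon is necessary for this acceleration.

**Corollary 9** *Let $\{\beta_n\}$ be a fixed sequence of nonnegative numbers that is either summable or nonincreasing in $[0,1]$. Then $\liminf_{N\to\infty}N\,W_N(\beta;\mathcal B_D)>0$.*

*Proof* Unless $\beta_n\equiv1$, we have $\limsup\beta_n<1$. Then the $\tau_n$ are bounded uniformly in $n$ and $N$, and Proposition 8(i) applies. If $\beta_n\equiv1$, use Proposition 8(ii) with $T=N$, $m=\lceil\sqrt N\rceil$ and $a=2/(\omega_0m^2)$. For large $N$ we have $\omega\le\omega_0$, and $\bar\varepsilon$ has order $1/N$. □

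*Remark 10* If $L>0$, the lower bounds in Theorem 5 also hold with $g$ the indicator function of $K$ and $f$ the Moreau envelope
$$f(y)=\min_p\Big\{\Psi(p)+\frac L2\|y-p\|^2\Big\}.$$
Indeed, $\nabla f(y)=G$ exactly when $G\in\partial\Psi(y-G/L)$. So Lemma 7 with $\Lambda=1+1/(hL)$ gives the same first $T$ iterations. The last component of $\nabla f$ lies in $[0,\varepsilon/h]$, so the estimate of $\zeta_{N+1}$ is unchanged. Finally, $f\ge f(0)=0$ and $f(x,\zeta)\ge\varepsilon\zeta/h-\varepsilon^2/(2Lh^2)$, and the last term is negligible because $\varepsilon\to0$. In Proposition 8(i), simply move the linear term into $f$.

## 4 Applications to regression problems

### 4.1 Least squares

The obstructions of Section 3 do not appear on unconstrained quadratics. The reason is a time-reversal identity, of the kind known from the duality theory of first-order methods [16, 17]. We include the short proof for Algorithm 1.

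**Theorem 11** *Let $N\ge2$, let $g=0$, and let $f$ be quadratic. Then $x_{N+1}$ is unchanged when the order of $\beta_2,\dots,\beta_N$ is reversed. In particular, the decreasing schedule*
$$\beta_n=\frac{N-n}{N-n+3}\tag{17}$$
*satisfies (6) on every such problem. On the class $\mathcal P_R$, however, it has $W_N(\beta;\mathcal P_R)\ge R^2/(48h)$.*

*Proof* Let $A$ be the Hessian of $f$ and $B=(I-\alpha\sigma A)(I-\sigma A)$. Then $x_{n+1}-x^*=B(\hat x_n-x^*)$. Hence $x_{N+1}-x^*=p(B)(x_1-x^*)$, where $p(q)$ is the upper left entry of
$$ZD_NZD_{N-1}\cdots D_2Z,\qquad Z=\begin{pmatrix}q&q\\q-1&q\end{pmatrix},\qquad D_n=\operatorname{diag}(1,\beta_n).$$
For $q\ne0,1$ we have $Z^{\mathsf T}=SZS^{-1}$ with $S=\operatorname{diag}(q-1,q)$, and $S$ commutes with every $D_n$. Transposing the product shows that the polynomial $p$ is invariant under reversal. Schedule (17) is the reversal of the one in (6).

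For (17), $\tau_n=(N-n+4)/4$ when $n\le N$. Thus $\tau_2=(N+2)/4$ and $Q=(N^2+5N+2)/8$. So $\tau_2^2/Q\ge\frac13$, and (7) gives the last claim. □

Thus two orderings of the same parameters return the same point on every least squares problem. On general convex problems, one has worst-case error $O(1/N^2)$, while the worst-case error of the other does not tend to zero.

### 4.2 The LASSO and the parameter 0.9

The learning model of [1] is $F(x)=\|\mathbf Hx-\mathbf T\|^2+\lambda\|x\|_1$ with $\lambda>0$. Starting from $x_1=0$, it belongs to $\mathcal B_D$ with $D=2\|\mathbf T\|^2/\lambda$ and $L=2\|\mathbf H\|^2$. By Theorem 5, under A2 the constant parameter $1-3\log N/N$ gives an error of at most $(\frac32+o(1))D^2\log N/(hN^2)$. Choosing this parameter requires no knowledge of $D$.

For the schedule of [1, Remark 10] and $100\le N\le1000$, we have $\tau_2=10(1-0.9^N)>9.99$ and $Q\le10N$. Theorem 4 gives
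$$W_N(\beta;\mathcal P_R)>\frac{2R^2}{hN}.$$
This exceeds four times the guarantee without inertia. The advantage observed in [1] therefore cannot be explained by a worst-case bound over $\mathcal P_R$ in the setting A1–A2.

## 5 Conclusions

For constant step size and relaxation, nonincreasing inertial parameters in $[0,1]$ cannot improve the order $1/N$ when only the initial distance is bounded. Under a bound on the initial sublevel set, their best worst-case error is asymptotic to $3D^2\log N/(2hN^2)$, and a constant parameter attains it. On unconstrained quadratics they achieve $O(1/N^2)$.

The instances behind the logarithmic lower bound have dimension of order $\sqrt N$. We have not determined the corresponding worst case in a fixed dimension, or upper bounds for runs in which the linesearch changes the step size.

## References

1. Sarnmeta, P., Inthakon, W., Chumpungam, D., Suantai, S.: On convergence and complexity analysis of an accelerated forward–backward algorithm with linesearch technique for convex minimization problems and applications to data prediction and classification. J. Inequal. Appl. (2021)
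2. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward–backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209–1238 (2016)
3. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
4. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
5. Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**, 849–874 (2018)
6. Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the heavy-ball method for convex optimization. In: European Control Conference (2015)
7. Allen-Zhu, Z., Hazan, E.: Optimal black-box reductions between optimization objectives. In: Advances in Neural Information Processing Systems (2016)
8. Kim, D., Fessler, J.A.: Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. **188**, 192–219 (2021)
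9. Lee, J., Park, C., Ryu, E.K.: A geometric structure of acceleration and its role in making gradients small fast. In: Advances in Neural Information Processing Systems (2021)
10. Ma, J., Zhang, J.: A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026)
11. Apidopoulos, V., Aujol, J.-F., Dossal, C.: Convergence rate of inertial forward–backward algorithm beyond Nesterov's rule. Math. Program. **180**, 137–156 (2020)
12. Attouch, H., Chbani, Z., Riahi, H.: Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. ESAIM Control Optim. Calc. Var. **25**, 2 (2019)
13. Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. **145**, 451–482 (2014)
14. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. **27**, 1283–1313 (2017)
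15. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
16. Kim, J., Ozdaglar, A., Park, C., Ryu, E.K.: Time-reversed dissipation induces duality between minimizing gradient norm and function value. In: Advances in Neural Information Processing Systems (2023)
17. Yoon, T., Kim, J., Suh, J.J., Ryu, E.K.: Optimal acceleration for minimax and fixed-point problems is not unique. In: International Conference on Machine Learning (2024)
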